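# On the complexity of recognising five types of stability of the lexicographic bottleneck problem

Claude

*Autonomous unpublished manuscript*

**Abstract** — We study the complexity of deciding whether a combinatorial problem with ordered minimax criteria is stable. For totally unimodular Boolean programs whose matroids belong to a fixed minor-closed class, stability and strong stability are recognisable in polynomial time if the class omits the cycle matroid of some planar graph. Otherwise their recognition is coNP-complete, already for two criteria with coefficients 0 and 1. The other three types of stability are recognisable in polynomial time for all such programs. Over minor-closed classes of graphs, the same dichotomy holds for perfect matchings and, with $\Pi_2^p$ in place of coNP, for the travelling salesman problem. For matroid spanning problems and for paths in planar digraphs, all five types are recognisable in polynomial time.

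## 1. INTRODUCTION

The qualitative theory of stability of vector discrete problems seeks to tell from the data whether arbitrarily small errors can change the set of optimal solutions. Necessary and sufficient conditions for five types of stability are known for many kinds of criteria (see, for example, [1–4]). For bottleneck criteria they were found by Gurevskii and Emelichev [5] in the lexicographic case and by Emelichev and Kuzmin [6] in the Pareto case; for stability radii see [7, 8]. These conditions quantify over sets of solutions which are usually exponentially large, so they leave open whether stability can be tested efficiently.

Earlier results suggest that testing stability should be about as hard as solving the problem. For a polynomially solvable scalar problem with a linear or bottleneck criterion, the stability radius of a given solution is computable in polynomial time [9]; results in the opposite direction are given in [10]. A lexicographic problem with linear criteria is stable exactly when all optima of the first criterion are lexicographic optima [3]. Under totally unimodular constraints this is checked by linear programming.

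We show that ordered bottleneck criteria behave differently. Recognition of stability is coNP-complete for the assignment problem on planar graphs, and $\Pi_2^p$-complete for the travelling salesman problem on planar graphs. Within minor-closed classes, planar graphs are the only source of this hardness, both for these two problems and for totally unimodular Boolean programs in general (Theorems 1–3). The dichotomies extend to stability of the Pareto set with a fixed number $n\ge2$ of criteria (Theorem 4). We also give polynomial algorithms for all five types of stability for matroid spanning problems, which include spanning trees, undirected paths and cuts, and for paths in planar digraphs. For paths in acyclic digraphs, recognition of stability is again coNP-complete (Theorems 5 and 6). To our knowledge, no such classification has been published.

The proofs start by restating the condition of [5] in terms of essential variables of a monotone Boolean function. Related questions are known to be hard: whether an arc lies on a simple path between given vertices [11], and whether a variable is true in some minimal model of a formula [12]. Our dynamic programming follows Cunningham and Geelen [13], and the passage to $\Pi_2^p$ follows the method of Grüne and Wulf [14]. The other borrowed tools are credited where they are used.

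## 2. DEFINITIONS, NOTATION, AND PROPERTIES

Let $N_m=\{1,\dots,m\}$, and let $T$ be a nonempty family of nonempty subsets of $N_m$, called trajectories. A matrix $A=[a_{ij}]\in\mathbf R^{n\times m}$ defines the criteria

$$f_i(t,A)=\max_{j\in t}a_{ij},\qquad i\in N_n,$$

which form the vector $f(t,A)$. Put $L_0^n(A)=T$, and let $L_i^n(A)$ be the set of minimisers of $f_i$ on $L_{i-1}^n(A)$. The problem $Z^n(A)$ asks for the lexicographic set $L^n(A)=L_n^n(A)$.

In the following definitions, the stated relation must hold for all $B$ in some neighbourhood of the zero matrix. The problem is

- *stable* if $L^n(A+B)\subseteq L^n(A)$;
- *strongly stable* if $L^n(A+B)\cap L^n(A)\ne\varnothing$;
- *quasistable* if $L^n(A+B)\supseteq L^n(A)$;
- *strongly quasistable* if $t^0\in L^n(A+B)$ for a trajectory $t^0$ independent of $B$;
- *steady* if $L^n(A+B)=L^n(A)$.

Let $P^n(A)$ be the Pareto set, that is, the set of $t\in T$ for which no $t'\in T$ satisfies $f(t',A)\le f(t,A)$ and $f(t',A)\ne f(t,A)$. We call the problem *Pareto stable* if $P^n(A+B)\subseteq P^n(A)$ for all sufficiently small $B$.

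Put $J_i(t)=\{j\in t: a_{ij}=f_i(t,A)\}$. We use two results of [5, Theorems 1, 3 and 5].

**Property 1.** *Stability and strong stability are both equivalent to the following condition: for every $t\in L_1^n(A)$ there is $t'\in L^n(A)$ such that $J_i(t')\subseteq J_i(t)$ for all $i\in N_n$ with $t\in L_i^n(A)$.*

**Property 2.** *Let $U^n(A)$ consist of those $t\in L^n(A)$ for which $J_i(t)\subseteq J_i(t')$ whenever $i\in N_n$ and $t'\in L_i^n(A)$. Quasistability is equivalent to $U^n(A)=L^n(A)$, and strong quasistability to $U^n(A)\ne\varnothing$.*

A set $X\subseteq N_m$ is *feasible* if it contains a trajectory. We write $X-e$ for $X\setminus\{e\}$. Let $Y\subseteq S\subseteq N_m$. Elements $e_1,\dots,e_p\in S\setminus Y$, not necessarily distinct, are *jointly essential on* $[Y,S]$ if there is a feasible set $X$ with $Y\subseteq X\subseteq S$ such that all the sets $X-e_l$ are infeasible. For $p=1$ we say that the element is *essential*. Replacing $X$ by $t\cup Y$ for a trajectory $t\subseteq X$ gives the next property.

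**Property 3.** *Elements $e_1,\dots,e_p\in S\setminus Y$ are jointly essential on $[Y,S]$ if and only if they belong to a trajectory $t\subseteq S$ for which all the sets $(t\cup Y)-e_l$ are infeasible.*

Let $(v_1,\dots,v_n)$ be the value of $f(\cdot,A)$ on $L^n(A)$. Put $E_0=N_m$ and, for $k\in N_n$,

$$E_k=\{j\in N_m: a_{ij}\le v_i\ \ \forall i\in N_k\},\qquad Y_k=\{j\in E_n: a_{ij}<v_i\ \ \forall i\in N_k\}.$$

Also put

$$W=\{j\in E_n:\ \exists i\in N_n\ (a_{ij}=v_i\text{ and }E_i-j\text{ is feasible})\}.$$

The number $v_k$ is the least entry $a$ of the $k$th row for which $\{j\in E_{k-1}:a_{kj}\le a\}$ is feasible. This gives the following.

**Property 4.** *We have $L_k^n(A)=\{t\in T:t\subseteq E_k\}$. The sets $E_k$, $Y_k$ and $W$ can be found with $O(nm)$ feasibility tests.*

In statements on complexity, $A$ is rational and $T$ is given by a graph, a system of equations, or a matroid oracle. The input is assumed to belong to the class in question, and $n$ is part of the input unless stated otherwise. Graphs may have parallel edges.

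For a totally unimodular matrix $Q$ with $m$ columns and a nonzero integer vector $b$, let $T(Q,b)$ be the family of supports of the solutions of

$$Qx=b,\qquad x\in\{0,1\}^m.$$

By the Hoffman–Kruskal theorem [15], linear programming decides whether a set is feasible, and also whether it contains a trajectory through a given element.

The columns of $Q$ define a regular matroid $M(Q)$; see [16] for matroid terminology. For $K\subseteq N_m$ put

$$\lambda(K)=\operatorname{rk}(K)+\operatorname{rk}(N_m\setminus K)-\operatorname{rk}(N_m).$$

A matroid and its dual have the same function $\lambda$. A *branch decomposition* is a tree of maximum degree at most three with leaf set $N_m$. Its width is the maximum of $\lambda(K)+1$ over the sets $K$ of leaves cut off by one edge. We need two known consequences of excluding a planar graph.

**Property 5** [17, 18]. *For every planar graph $H$ there is a constant $\omega$ such that, for any binary matroid with no minor isomorphic to the cycle matroid of $H$, a branch decomposition of width at most $\omega$ exists and can be found in polynomial time.*

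**Property 6** [19–21]. *In a minor-closed class of graphs which omits a planar graph, every fixed property of a graph with marked edge sets that is expressible in monadic second-order logic, with quantifiers over vertex sets and edge sets, is decidable in polynomial time.*

Being a perfect matching and being a Hamiltonian cycle are expressible in this logic. Hence, for these two kinds of trajectories, Property 6 applies to feasibility and to joint essentiality of any fixed number of elements.

## 3. AUXILIARY RESULTS

**Lemma 1.** *The problem $Z^n(A)$ is*

(i) *stable (strongly stable) if and only if, for every $k\in N_n$, no element of $E_k\setminus E_n$ is essential on $[Y_k,E_k]$;*

(ii) *strongly quasistable if and only if $E_n\setminus W$ is feasible;*

(iii) *quasistable (steady) if and only if no trajectory contained in $E_n$ meets $W$.*

*Proof.* Let $t\in L_k^n(A)$ and $t'\in L^n(A)$. The inclusions $J_i(t')\subseteq J_i(t)$, $i\in N_k$, say exactly that $t'\setminus Y_k\subseteq t$. The indices $i$ with $t\in L_i^n(A)$ form an initial segment. So the condition of Property 1 means that

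$$(t\cap E_n)\cup Y_k\ \text{ is feasible for all }k\in N_n\text{ and all trajectories }t\subseteq E_k. \tag{1}$$

If some $e\in E_k\setminus E_n$ is essential on $[Y_k,E_k]$, the trajectory given by Property 3 violates (1). Conversely, let $k$ and $t$ violate (1). Delete the elements of $t\setminus E_n$ from the feasible set $t\cup Y_k$ one at a time. The element whose deletion destroys feasibility is essential. This gives (i).

A trajectory $t\subseteq E_n$ belongs to $U^n(A)$ if and only if, for each $i$, every $j\in t$ with $a_{ij}=v_i$ lies in all trajectories contained in $E_i$. This means that $t\cap W=\varnothing$. Property 2 now gives (ii) and the assertion on quasistability. Finally, a quasistable problem is strongly stable, hence stable by Property 1, and therefore steady. This proves Lemma 1.

The next lemma is the corresponding form of the condition for the Pareto set (cf. [6]). For $z\in\mathbf R^n$ put

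$$S(z)=\{j:a_{ij}\le z_i\ \ \forall i\in N_n\},\qquad Y(z)=\{j:a_{ij}<z_i\ \ \forall i\in N_n\}.$$

**Lemma 2.** *The problem is not Pareto stable if and only if there are $e_1,\dots,e_n\in N_m$ such that, for $z=(a_{1e_1},\dots,a_{ne_n})$,*

(a) *the set $\{j\in S(z):a_{ij}<z_i\}$ is feasible for some $i$;*

(b) *the elements $e_1,\dots,e_n$ are jointly essential on $[Y(z),S(z)]$.*

*Proof.* Assume (a) and (b), and take $t$ from Property 3. Then $f(t,A)=z$, and $t\notin P^n(A)$ by (a). Let $B$ have zeros in the columns of $t$ and entries $\delta>0$ elsewhere. If $f(t',A+B)\le z$, then $t'\subseteq t\cup Y(z)$. Thus $t'$ contains all the $e_i$, and $f(t',A+B)=z$. Hence $t\in P^n(A+B)$ for every $\delta>0$.

Conversely, suppose that the problem is not Pareto stable. Since $T$ is finite, some $t\notin P^n(A)$ belongs to $P^n(A+B)$ for arbitrarily small $B$. The vector $z=f(t,A)$ satisfies (a). Choose a minimal feasible $X$ with $Y(z)\subseteq X\subseteq t\cup Y(z)$, and a trajectory $t'\subseteq X$. For all small $B$ we have $f(t',A+B)\le f(t,A+B)$. If $f_i(t',A)<z_i$ for some $i$, then $t'$ dominates $t$ for all small $B$, a contradiction. So for each $i$ there is $e_i\in t'$ with $a_{ie_i}=z_i$. As $e_i\notin Y(z)$, the minimality of $X$ gives (b). This proves Lemma 2.

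Call a pair $(Y,e)$ *proper* if $e\in N_m\setminus Y$, the set $Y$ is infeasible, and $N_m-e$ is feasible.

**Lemma 3.** *Let $(Y,e)$ be proper and $n\ge2$. Let the first row of $A$ be the indicator of $N_m\setminus Y$, and let every other row be the indicator of $\{e\}$. Then stability and Pareto stability are both equivalent to $e$ not being essential on $[Y,N_m]$.*

*Proof.* Trajectories avoiding $e$ exist and have the value $(1,0,\dots,0)$. All others have the value $(1,\dots,1)$. Thus $E_1=N_m$, $E_2=\dots=E_n=N_m-e$ and $Y_1=Y$, and Lemma 1 gives the assertion on stability.

In Lemma 2, the vector $z$ must be a dominated value of $f$, so $z=(1,\dots,1)$. Then (a) holds, $S(z)=N_m$, $Y(z)=Y$ and $e_2=\dots=e_n=e$. Since the choice $e_1=e$ is allowed, (b) can be satisfied exactly when $e$ is essential. This proves Lemma 3.

We now turn to totally unimodular systems.

**Lemma 4.** *Let $e\in t\in T(Q,b)$ and $Y\subseteq N_m$. The set $(t\cup Y)-e$ is infeasible if and only if the row space of $Q$ contains a vector $y\in\{0,\pm1\}^m$ with*

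$$y_e=1,\qquad y_j\ge0\ \ (j\in t),\qquad y_j\le0\ \ (j\in Y\setminus t). \tag{2}$$

*Proof.* A vector $y$ of the row space has the same sum over every trajectory. If (2) holds, its sum over any subset of $(t\cup Y)-e$ is smaller than its sum over $t$. So no such subset is a trajectory.

Suppose that there is no such $y$. We apply Minty's painting lemma [22], which is the Farkas lemma with $\{0,\pm1\}$-solutions for totally unimodular matrices. It gives $d\in\{0,\pm1\}^m$ such that $Qd=0$, $d_e=-1$, $d_j\le0$ on $t$, $d_j\ge0$ on $Y\setminus t$, and $d_j=0$ elsewhere. Adding $d$ to the indicator of $t$ gives a trajectory inside $(t\cup Y)-e$. This proves Lemma 4.

**Lemma 5.** *Let $p$ and $\omega$ be fixed. Given a branch decomposition of $M(Q)$ of width at most $\omega$, one can decide in polynomial time whether given elements $e_1,\dots,e_p$ are jointly essential on $[Y,S]$ for $T=T(Q,b)$.*

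*Proof.* By pivoting, deleting zero rows and renumbering columns, bring a copy of $Q$ to the form $[I\ D]$. Put $Q'=[-D^{\mathsf T}\ I]$. This matrix has entries $0,\pm1$, it represents the dual of $M(Q)$, and its kernel is the row space of $Q$.

By Property 3 and Lemma 4, we must decide whether there are $x\in\{0,1\}^m$ and $y^1,\dots,y^p\in\{0,\pm1\}^m$ which satisfy

$$Qx=b,\qquad Q'y^l=0\quad(l\in N_p) \tag{3}$$

and the following local conditions, each involving a single coordinate:

- $x_j=0$ for $j\notin S$;
- $x_{e_l}=y^l_{e_l}=1$;
- $y^l_j\ge0$ if $x_j=1$, and $y^l_j\le0$ if $x_j=0$ and $j\in Y$.

Root the decomposition at a new node subdividing an edge, and identify each node with the set $K$ of leaves below it. A *state* of $K$ is a tuple

$$(Q_Kx_K,\ Q'_Ky^1_K,\ \dots,\ Q'_Ky^p_K)$$

arising from values on $K$ which satisfy the local conditions. Call it *admissible* if $b-Q_Kx_K$ is spanned by the columns of $Q$ outside $K$, and each $Q'_Ky^l_K$ is spanned by the columns of $Q'$ outside $K$.

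Each of the $p+1$ components of an admissible state lies in the intersection of the span of the columns in $K$ with a fixed translate of the span of the other columns. This intersection is an affine space of dimension $\lambda(K)<\omega$, so its points are determined by $\lambda(K)$ suitably chosen coordinates. All coordinates of a state are integers in $[-m,m]$. Hence $K$ has at most $(2m+1)^{(p+1)\omega}$ admissible states.

At a leaf, store all admissible states. At any other node, form all sums of a stored state of one child and a stored state of the other, and store the admissible sums. This takes polynomial time. By induction, every stored tuple is a state, and the restrictions of any solution give stored states. At the root, admissibility is exactly (3). So a solution exists if and only if a state is stored at the root. This proves Lemma 5.

The next two lemmas provide hard planar instances. The incidence matrix of a digraph has $1$ at the tail and $-1$ at the head of each arc. It is totally unimodular and represents the cycle matroid.

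**Lemma 6.** *It is NP-hard to decide whether $e$ is essential on $[Y,N_m]$ for $T=T(Q,b)$, even if $(Y,e)$ is proper and $Q$ is the incidence matrix of a loopless plane digraph with all degrees at least three.*

*Proof.* The Hamiltonian cycle problem is NP-complete for cubic 3-connected planar graphs [23]. In such a graph, replace one vertex by a triangle, attaching its three edges to different corners. Add a vertex inside the triangle adjacent to all three corners, and mark one edge at this vertex. Any two corners are joined by a path which covers the four new vertices and uses the marked edge. Moreover, only three edges leave these four vertices. So the original graph is Hamiltonian if and only if the new graph has a Hamiltonian cycle through the marked edge.

Replace every edge by two opposite arcs. We obtain a plane digraph $G$ with $\nu$ vertices. Let $a_0$ be one of the two arcs of the marked edge, and put

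$$w(a_0)=2-\nu,\qquad w(a)=1\quad(a\ne a_0).$$

In this proof a cycle means a simple directed cycle of $G$. Every cycle $C$ has $w(C)\le\nu$. A cycle through $a_0$ has $w(C)=|C|-\nu+1$, which equals $1$ if $C$ is Hamiltonian and is at most $0$ otherwise.

Let $G^*$ be the plane dual, in which the arc $a^*$ crosses $a$ from left to right. It has no loops. Let $Q_0$ be its incidence matrix, and put $b=Q_0w$. By planar duality, $Q_0g=b$ if and only if

$$g(a)=w(a)+\pi(\operatorname{head}a)-\pi(\operatorname{tail}a) \tag{4}$$

for some function $\pi$ on the vertices of $G$.

Replace each $a^*$ by $\nu$ parallel *forward* copies and $2\nu$ reversed, or *backward*, copies. Let $Q$ be the incidence matrix of the resulting plane digraph. Let $Y$ be the set of all backward copies, and let $e$ be one forward copy of $a_0^*$. For $X\supseteq Y$, let $c(a)$ be the number of forward copies of $a^*$ in $X$. We claim that

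$$X\text{ is feasible}\iff c(C)\ge w(C)\ \text{ for every cycle }C. \tag{5}$$

Indeed, $X$ is feasible if and only if some integer vector $g$ of the form (4) satisfies $-2\nu\le g\le c$. For such a vector, $w(C)=g(C)\le c(C)$. Conversely, if $c-w$ has no negative cycle, shortest-path distances give an integer $\pi$ for which (4) satisfies $g\le c$. If $\bar a$ is the arc opposite to $a$, then

$$g(a)=w(a)+w(\bar a)-g(\bar a)\ge3-2\nu,$$

so the lower bound holds too. This establishes (5).

The set $Y$ violates (5) on any cycle of length two avoiding $a_0$; in particular, $b\ne0$. The set $N_m-e$ satisfies (5), since every cycle has an arc other than $a_0$. So $(Y,e)$ is proper.

Suppose that $X\supseteq Y$ is feasible and $X-e$ is not. By (5), some cycle $C$ through $a_0$ has $w(C)=c(C)\ge1$. This cycle is Hamiltonian.

Conversely, let $C$ be a Hamiltonian cycle through $a_0$. Let $X$ consist of $Y$, the arc $e$, and all forward copies of the arcs $a^*$ with $a\notin C$. Then $c(C)=w(C)=1$. Every other cycle $C'$ has an arc outside $C$, so $c(C')\ge\nu\ge w(C')$. By (5), $X$ is feasible and $X-e$ is not. This proves Lemma 6.

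**Lemma 7.** *Let $Q$ be the incidence matrix of a loopless plane digraph with arc set $N_m$ and all degrees at least three, and let $T(Q,b)\ne\varnothing$. One can construct in polynomial time a planar bipartite graph of maximum degree at most three, whose edge set contains $N_m$, such that the intersections of its perfect matchings with $N_m$ are exactly the members of $T(Q,b)$.*

*Proof.* Since $T(Q,b)\neq\varnothing$, each $|b_u|$ is at most the degree of the vertex $u$. Attach $|b_u|$ pendant arcs to $u$, coming from new sources if $b_u>0$ and going to new sinks if $b_u<0$. A subset of $N_m$ is a trajectory if and only if, together with all pendant arcs, it is *balanced*: each old vertex has equally many entering and leaving arcs in it.

Replace each old vertex, now of degree $d$, by $d$ concentric rings directed counterclockwise and crossed by $d$ radial paths, with a vertex at every crossing. Each of the $d$ arcs is attached to the outer end of its own radial path. That path is directed inwards for an entering arc and outwards for a leaving arc.

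For any balanced selection of the $d$ arcs, the entering arcs can be joined to the leaving ones by vertex-disjoint directed paths in this gadget. At step $i$, choose among the remaining selected arcs an entering arc whose counterclockwise successor is a leaving arc. Join the two by their radial paths and the segment of the $i$th ring from outside that lies between them, and discard them. The radial paths crossed by this segment are unused or are used only to a depth less than $i$. Later paths cross the $i$th ring outside this segment. So the paths are disjoint.

Every gadget vertex $q$ has at most two entering and two leaving arcs, and the entering arcs are consecutive around $q$. We can therefore split $q$, preserving planarity, into a vertex $q^-$ incident to the entering arcs and a vertex $q^+$ incident to the leaving arcs, joined by a new edge. Give the sources the sign $+$ and the sinks the sign $-$, and forget the directions. The graph obtained is planar and bipartite, and its degrees are at most three.

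Its perfect matchings correspond to the arc sets which contain all pendant arcs and have, at every gadget vertex, either no arc or exactly one entering and one leaving arc. Summation over each gadget shows that the trace of such a set on $N_m$ is a trajectory. By the routing above, every trajectory is such a trace. This proves Lemma 7.

The last lemma is a version of the construction of Garey, Johnson and Tarjan [23] and uses their exclusive-or gadget. We give a proof because we need the exact set of traces.

**Lemma 8.** *For every formula $F$ in conjunctive normal form one can construct in polynomial time a planar graph with distinct edges $e_\ell$, one for each variable and each negated variable $\ell$, with the following property. The traces of the Hamiltonian cycles on these edges are exactly the sets $\{e_\ell:\ell\text{ is true}\}$ given by the satisfying assignments of $F$.*

*Proof.* We may assume that $F$ has clauses and that none of them is empty. Splitting long clauses and inserting Lichtenstein's crossovers [24] makes the variable–clause incidence graph planar. These operations add variables, but preserve the set of restrictions of satisfying assignments to the old variables. So let the incidence graph be plane. Subdivide the edge of each negative occurrence by a new node, and call all nodes other than clauses *switches*.

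Draw a simple closed curve $\gamma$ through all nodes so that, at each node, all incident edges leave on one side of $\gamma$, called the *front* side of that node. We can arrange that $\gamma$ meets the edges elsewhere only in polynomially many transversal crossings. For this, take a simple polygon through points close to the nodes and push it onto the nodes.

We turn $\gamma$ into a plane graph.

- At each switch and each crossing, put two vertices joined by a pair of parallel edges, one on each side of $\gamma$.
- At a clause with $h$ literals, put $h$ such pairs in series. On the back side, add a vertex adjacent to all their $h+1$ vertices.
- Join consecutive gadgets by single edges along $\gamma$.

Each gadget is attached to the rest by two edges, so a Hamiltonian cycle passes through it exactly once. At a switch or a crossing it uses one edge of the pair. At a clause it bypasses exactly one pair through the added vertex and uses one edge of every other pair. All these choices are independent. In particular, the possible sets of unused front edges of a clause are exactly the nonempty ones.

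The crossings cut the edges of the incidence graph into pieces, which we call *links*. At a switch, all links end on the front edge. At a clause, they end on the $h$ different front edges. At a crossing, the two links end on the two different edges of the pair.

Require that exactly one of the two edges joined by each link be used, and declare a variable true if its front edge is used. The relation "exactly one is used" passes unchanged through a crossing. Therefore a front edge of a clause is unused exactly when the corresponding literal is true. So the Hamiltonian cycles obeying all links give exactly the satisfying assignments.

It remains to enforce the links, one at a time. Let a link join the edges $uu'$ and $qq'$. Near its ends, subdivide these edges by $u_1,\dots,u_4$ and $q_1,\dots,q_4$. Along the link, join each $u_i$ to $q_i$ through a new vertex of degree two. A Hamiltonian cycle contains these four paths. Hence on the first subdivided edge it uses either $uu_1,\,u_2u_3,\,u_4u'$ or $u_1u_2,\,u_3u_4$, and similarly on the second.

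Making the same choice on both edges closes a cycle of length six, which is impossible. Making different choices gives one path through all twelve new vertices, which plays the role of exactly one of $uu'$ and $qq'$. The two end segments of a subdivided edge are used exactly when that edge is, so they represent it for the remaining links. Finally, for a variable $\xi$, let $e_\xi$ represent its front edge and let $e_{\neg\xi}$ be its back edge. This proves Lemma 8.

## 4. COMPLEXITY OF THE FIVE TYPES OF STABILITY

By Property 1, everything stated below for stability of $Z^n(A)$ also holds for strong stability. By *the other three types* we mean quasistability, strong quasistability and steadiness.

**Theorem 1.** *Let $\mathcal M$ be a minor-closed class of regular matroids. Consider the problems $Z^n(A)$ with $T=T(Q,b)$, where $Q$ is totally unimodular and $M(Q)\in\mathcal M$.*

(1) *If $\mathcal M$ omits the cycle matroid of some planar graph, then stability is recognisable in polynomial time.*

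(2) *Otherwise recognition of stability is coNP-complete, even for $n=2$ and $A\in\{0,1\}^{2\times m}$.*

(3) *In both cases the other three types are recognisable in polynomial time.*

*Proof.* Feasibility is decidable in polynomial time, so Property 4 gives the sets $E_k$, $Y_k$ and $W$. The conditions (ii) and (iii) of Lemma 1 then require at most $m+1$ linear programs. This gives (3).

In case (1), Property 5 supplies a branch decomposition of bounded width. We check condition (i) of Lemma 1 by at most $nm$ applications of Lemma 5 with $p=1$.

By Lemma 1, instability is certified by an index $k$, an element $e\in E_k\setminus E_n$, and a set $X$ showing that $e$ is essential. So recognition of stability belongs to coNP. In case (2), the class $\mathcal M$ contains the matroids of all the instances of Lemma 6, and Lemma 3 gives coNP-hardness. This proves Theorem 1.

Two criteria are necessary for hardness, since for $n=1$ the condition (i) of Lemma 1 is vacuous.

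**Theorem 2.** *Let $\mathcal G$ be a minor-closed class of graphs, and let $T$ be the set of perfect matchings of a graph in $\mathcal G$.*

(1) *If $\mathcal G$ omits some planar graph, then stability is recognisable in polynomial time.*

(2) *Otherwise recognition of stability is coNP-complete, even for the assignment problem on planar bipartite graphs of maximum degree three with $n=2$ and $A\in\{0,1\}^{2\times m}$.*

(3) *In both cases the other three types are recognisable in polynomial time.*

*Proof.* The existence of a perfect matching, also one through a given edge, is decidable in polynomial time. This gives (3) and membership in coNP, as in Theorem 1. Assertion (1) follows from Lemma 1 and Property 6.

For hardness, take an instance $(Q,b,Y,e)$ of Lemma 6 and apply Lemma 7. Let $Y'$ consist of $Y$ and all new edges. A set $X\supseteq Y'$ contains a perfect matching if and only if its old elements form a feasible set for $T(Q,b)$. Hence $(Y',e)$ is proper, and $e$ is essential in the new instance exactly when it is essential in the old one. It remains to apply Lemma 3. This proves Theorem 2.

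Thus one cannot expect to replace the condition of [5] by an efficiently verifiable one.

**Corollary 1.** *Unless $\mathrm{NP}=\mathrm{coNP}$, stability of the two-criteria bottleneck assignment problem has no certificates of polynomial length verifiable in polynomial time, even on planar graphs.*

**Theorem 3.** *Let $\mathcal G$ be a minor-closed class of graphs, and let $T$ be the set of Hamiltonian cycles of a graph in $\mathcal G$.*

(1) *If $\mathcal G$ omits some planar graph, then all five types of stability are recognisable in polynomial time.*

(2) *Otherwise recognition of stability is $\Pi_2^p$-complete, even for planar graphs with $n=2$ and $A\in\{0,1\}^{2\times m}$.*

(3) *In both cases the other three types are recognisable in polynomial time with an NP oracle.*

*Proof.* Assertion (1) follows from Lemma 1 and Properties 4 and 6. An NP oracle decides whether an edge set contains a Hamiltonian cycle, also one through a given edge, and this gives (3). With the same oracle, the certificate $(k,e,X)$ of instability is checked in polynomial time. So recognition of stability belongs to $\Pi_2^p$.

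Deciding the truth of $\forall\xi\,\exists\eta\,F_0(\xi,\eta)$, where $\xi,\eta$ are Boolean vectors and $F_0$ is in conjunctive normal form, is $\Pi_2^p$-complete [25]. Obtain $F$ from $F_0$ by adding two new variables $\xi_0$ and $\zeta$ as positive literals to every clause. Apply Lemma 8 to $F$. Put $e=e_\zeta$, and let $Y$ consist of all edges except $e$ and the edges of the literals of $\xi_0$ and $\xi$.

Every Hamiltonian cycle uses $e_{\xi_0}$ or $e_{\neg\xi_0}$, so $Y$ is infeasible. Any assignment with $\xi_0$ true and $\zeta$ false satisfies $F$, so $N_m-e$ is feasible. Thus $(Y,e)$ is proper.

The Hamiltonian cycles $t$ containing $e$ realise all values of $(\xi_0,\xi)$. A Hamiltonian cycle lies in $(t\cup Y)-e$ if and only if it gives $(\xi_0,\xi)$ the same value as $t$ does and makes $\zeta$ false. Hence $(t\cup Y)-e$ is infeasible exactly when, for this value, $\xi_0$ is false and $F_0(\xi,\cdot)$ is unsatisfiable. By Property 3 and Lemma 3, the resulting problem is stable if and only if the quantified formula is true. This proves Theorem 3.

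The last reduction uses only the description of traces in Lemma 8. The existence of a construction with this property is what is called SSP-NP-completeness in [14], where it is established for many NP-complete problems. So recognition of stability is also $\Pi_2^p$-complete when $T$ is the solution set of any of them, for example the set of vertex covers of at most a given size.

**Theorem 4.** *For every fixed $n\ge2$, the dichotomies of Theorems 1–3 hold for Pareto stability. It is recognisable in polynomial time in the cases* (1). *In the cases* (2) *its recognition is coNP-complete, coNP-complete and $\Pi_2^p$-complete, respectively, even for $A\in\{0,1\}^{n\times m}$.*

*Proof.* Lemma 2 involves $m^n$ tuples $(e_1,\dots,e_n)$. For each tuple, (a) requires $n$ feasibility tests. In the cases (1), condition (b) is decided by Property 5 and Lemma 5 with $p=n$, or by Property 6.

In general, the tuple and a set $X$ witnessing (b) form a certificate which is checked by $2n+1$ feasibility tests. This gives membership in coNP or $\Pi_2^p$. All the hardness proofs above go through Lemma 3, which also covers Pareto stability. This proves Theorem 4.

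We return to the lexicographic set. For some classical problems, stability can be recognised with no restriction on the graph. Let $M$ be a matroid on the disjoint union $N_m\cup R$, given by an independence oracle. In the *spanning problem*, the trajectories are the minimal subsets of $N_m$ which span $R$. Graphic matroids give spanning trees, undirected paths between two vertices, and minimal Steiner trees and forests. Cographic matroids give minimal undirected cuts between two vertices. The following argument uses the description of such sets by circuits, which goes back to Lehman [26].

**Theorem 5.** *For spanning problems, all five types of stability are recognisable in polynomial time.*

*Proof.* Feasibility is tested by computing ranks. Since no trajectory contains another, an element of $E_n$ belongs to a trajectory inside $E_n$ if and only if it is essential on $[\varnothing,E_n]$. By Lemma 1, it therefore suffices to test whether an element $e$ is essential on $[Y,S]$, where $S$ is feasible.

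For $r\in R$, let $M_r$ be obtained by restricting $M$ to $S\cup\{r\}$ and contracting $Y$. We claim that $e$ is essential if and only if, for some $r\in R$, a circuit of $M_r$ contains both $e$ and $r$.

Suppose that $Y\subseteq X\subseteq S$, that $X$ spans $R$, and that $X-e$ does not span some $r\in R$. Then $(X\setminus Y)\cup\{r\}$ contains a circuit of $M_r$ through $r$, and this circuit must contain $e$.

Conversely, let a circuit $C$ of $M_r$ contain $e$ and $r$. Extend $C-r$ to a basis $I$ of $S\setminus Y$ in $M_r$. The set $X=Y\cup I$ spans $S$, and hence $R$. Since $C$ is the only circuit of $M_r$ in $I\cup\{r\}$, the set $X-e$ does not span $r$.

Two distinct elements lie in a common circuit exactly when they belong to the same connected component. The components are found in polynomial time from the fundamental circuits of one basis [16]. This proves Theorem 5.

Directed paths form a special case of flows, and for them the boundary lies elsewhere.

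**Theorem 6.** *Let $T$ be the set of simple directed paths from a vertex $\alpha$ to a vertex $\beta\ne\alpha$ of a digraph $G$.*

(1) *For planar $G$, all five types of stability are recognisable in polynomial time.*

(2) *For acyclic $G$, recognition of stability is coNP-complete, even for $n=2$ and $A\in\{0,1\}^{2\times m}$.*

*Proof.* Let us prove (1). As in Theorem 5, it suffices to test whether an arc $e=(u,u')$ is essential on $[Y,S]$, where $S$ is feasible. Delete the loops and the arcs outside $S$, and keep only the weak component of $\alpha$. If $e$ has been deleted, it is not essential.

Otherwise form a plane digraph $\Gamma$. Its vertices are the vertices of $G$, a point in each face, and the midpoint of each arc $a\ne e$. Its *primal* arcs are the two halves of each $a\ne e$. Its *dual* arcs form, for each $a\ne e$, a path from the left face of $a$ through the midpoint to the right face; if $a\notin Y$, the reverse path is also included.

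We claim that $e$ is essential if and only if $\Gamma$ has three vertex-disjoint directed paths, possibly of length zero: primal paths from $\alpha$ to $u$ and from $u'$ to $\beta$, and a dual path from the left face of $e$ to its right face.

Suppose that these paths exist. The primal paths and $e$ form a trajectory $t$. Close the dual path across $e$ to a simple closed curve, and let $V_0$ be the set of vertices of $G$ on its left. Then $\alpha,u\in V_0$ and $u',\beta\notin V_0$. The curve crosses $t$ only at $e$, and every arc of $Y$ that it crosses enters $V_0$. So no arc of $(t\cup Y)-e$ leaves $V_0$, and $e$ is essential.

Conversely, take $t$ from Property 3, and let $V_0$ be the set of vertices reachable from $\alpha$ in $(t\cup Y)-e$. The part of $t$ before $e$ lies in $V_0$, the part after $e$ lies outside $V_0$, and no arc of $Y$ leaves $V_0$. Direct the dual edges of the cut around $V_0$ so that $V_0$ is on their left. At every face equally many of them enter and leave, so the dual edge of $e$ lies on a simple directed cycle of such edges. The rest of this cycle gives the required dual path, and it avoids both parts of $t$. The claim follows.

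Schrijver [27, 28] proved that, for a fixed number of pairs of terminals in a planar digraph, the existence of vertex-disjoint directed paths joining them is decidable in polynomial time, even if each path has its own set of permitted arcs. This gives (1).

Let us prove (2). Membership in coNP follows as in Theorem 1. Take a formula in conjunctive normal form with variables $\xi_1,\dots,\xi_h$ and $s\ge1$ nonempty clauses. Introduce vertices $\alpha=p_0,\dots,p_h$ and $q_0,\dots,q_s=\beta$, and the arc $e=(p_h,q_0)$.

Join $p_{i-1}$ to $p_i$ by two directed paths of length two, with middle vertices labelled $\xi_i$ and $\neg\xi_i$. Join $q_{i-1}$ to $q_i$ by one such path for each literal of the $i$th clause, with the middle vertex labelled by that literal. Finally, add a set $Y$ of arcs leading from each labelled vertex of the first part to all oppositely labelled vertices of the second part. The digraph is acyclic, and $(Y,e)$ is proper.

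A trajectory $t$ through $e$ selects an assignment and one literal of every clause. The set $(t\cup Y)-e$ is feasible if and only if an arc of $Y$ joins two vertices of $t$, that is, if and only if some selected literal is false. So $e$ is essential on $[Y,N_m]$ exactly when the formula is satisfiable, and Lemma 3 applies. This proves Theorem 6.

Theorem 6 is not a full classification: we have not determined which minor-closed classes admit a polynomial test of stability for directed paths.
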